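# A Data-Rate Theorem for Secure Two-Party Control With a Memoryless Actuator and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the communication from two servers to an actuator must grow with the horizon $T$ when the servers privately run a stabilizing linear controller. The plant is linear, unstable, and driven by nondegenerate Gaussian noise. The actuator is memoryless: it computes each input from the two current messages alone. If the statistical leakage to each server is positive and tends to zero, the least average rate that reproduces the original loop to a given mean-square accuracy is $(H+o(1))\log^{***}T$ bits per step. Here $H$ is the classical data rate of the plant, and $\log^{***}$ lies two levels beyond $\log^*$ in the inverse Ackermann hierarchy. For perfect privacy, we determine the rate within a factor of two. In particular, no finite rate suffices for an infinite horizon, although one does without privacy. Only the messages to the actuator are counted, and the protocol uses a public plant model.

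## I. Introduction

Encrypted control lets untrusted servers evaluate a feedback law without seeing its signals [2]. A recurring difficulty is to run a dynamic controller indefinitely in a finite message space [3].

Teranishi and Tanaka [1] resolved this difficulty with two servers and secret sharing. Their actuator only adds two shares and rescales the sum, so it keeps no state. For a noise-free plant, they proved that one fixed modulus prevents overflow forever. A later lattice-based protocol for static gains [4] decodes its output in the same way.

Under unbounded noise, Nair and Evans [5] showed that a fixed finite quantizer cannot keep an unstable plant mean-square bounded. There are two known remedies. Zooming quantizers achieve a finite rate [5]–[7], but the actuator must remember the current scale. Variable-length codes also achieve a finite average rate [8], [9], but a long message reveals a large signal. Each remedy thus gives up one feature of [1].

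We ask what it costs to keep both features. The servers may use any encoding and send messages of any length, provided that neither server learns about the signals. Our contributions are the following.

- Every private protocol with a memoryless actuator needs $\Omega(\log^{***}T)$ bits per step to keep an unstable plant mean-square bounded for $T$ steps under nondegenerate Gaussian noise. This holds even if the actuator has a clock and secret keys.
- For every stabilizing linear controller, we construct a statistically private protocol with rate $H\log^{***}T+O(1)$. It matches the lower bound, including the leading constant, as the leakage tends to zero.
- This rate is the total over both servers. The usual factor of two of secret sharing disappears because the protocol stores a one-time pad in the unstable modes of the plant.

Several ingredients come from earlier work. Embedding data in disturbances to prove a converse is due to Sahai and Mitter [11]. Buffering a variable-length description on a fixed-rate link goes back to Jelinek [12]. Compensating a known future input through unstable dynamics is the idea of stable inversion [13]. A related obstruction to privacy is the impossibility of perfect secret sharing over countably infinite domains [10]. We are not aware of an earlier bound on the private rate studied here.

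Section II states the problem, and Section III quantifies the overflow of fixed-point protocols. Section IV recalls the cryptographic tool. Section V gives the lower bound, the protocol, and a comparison. Section VI concludes, and the Appendix contains the proofs.

*Notation:* Logarithms have base 2. The length of a bit string $o$ is $|o|$, and $f^{(r)}$ is the $r$-fold iterate of $f$. Define

$$f_1(x)=2^x,\qquad f_{j+1}(x)=f_j^{(x)}(1).$$

Then $\log^*T$, $\log^{**}T$, and $\log^{***}T$ are the least $r$ with $f_2(r)\ge T$, $f_3(r)\ge T$, and $f_4(r)\ge T$, respectively. Rounding and clipping act entrywise. The letters $K$ and $c$ denote positive constants that are independent of $T$ and may change between occurrences.

## II. Problem Setting

Consider the plant and controller

$$x_p(t+1)=A_px_p(t)+B_pu(t)+w(t),\qquad y(t)=C_px_p(t)+v(t),\tag{1}$$

$$x(t+1)=Ax(t)+By(t),\qquad u(t)=Cx(t)+Dy(t),\tag{2}$$

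where $x_p(t)\in\mathbb R^{n_p}$, $y(t)\in\mathbb R^p$, and the initial states are deterministic. As in [1], the controller data are fixed-point numbers.

**Assumption 1.** The closed-loop matrix of (1) and (2) is Schur stable.

**Assumption 2.** The sequences $w$ and $v$ are independent, and each is i.i.d. zero-mean Gaussian. The covariance of $w(t)$ is positive definite.

The classical data rate is

$$H=\sum_{|\lambda|>1}\log|\lambda|,$$

where $\lambda$ runs over the eigenvalues of $A_p$ with multiplicity.

A protocol replaces (2) for $0\le t<T$. We write $\hat x_p,\hat y,\hat u$ for the resulting signals under the same noise. At each step, the client sends the parties $P_1,P_2$ messages computed from $\hat y(t)$ and fresh randomness, including any auxiliary inputs. The parties interact, and $P_i$ sends a bit string $o_i(t)$ to the actuator, which applies

$$\hat u(t)=\mathsf{Dec}(o_1(t),o_2(t)).\tag{3}$$

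The actuator therefore sees neither past messages nor the measurement. The random coins of the protocol are independent of the noise. The *rate* is

$$R=\frac1T\sum_{t<T}\mathbb E\big[|o_1(t)|+|o_2(t)|\big].$$

**Assumption 3.** The parties are semi-honest and noncolluding.

**Definition 1.** A protocol is *$\eta$-private* if, for each $i$ and any two fixed noise sequences, the two resulting distributions of the entire view of $P_i$ are within statistical distance $\eta$. The case $\eta=0$ is perfect privacy.

Our objective is a mean-square version of the one in [1]. Given $\epsilon>0$, we require

$$\mathbb E\big[\|x_p(t)-\hat x_p(t)\|^2+\|u(t)-\hat u(t)\|^2\big]\le\epsilon^2\qquad(t<T).\tag{4}$$

The lower bounds use only the weaker condition

$$\mathbb E\|\hat x_p(t)\|^2\le M\qquad(t<T),\tag{5}$$

which follows from (4) with $M$ independent of $T$.

## III. Overflow Under Gaussian Noise

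We begin with a quantitative form of the obstruction in [5].

**Lemma 1.** *Suppose that Assumption 2 holds and $H>0$. If (5) holds and $\|\hat u(t)\|\le U$ surely for all $t<T$, then $U^2\ge cT-K$.*

*Proof:* See Appendix A.

The decoders of [1] and [4] satisfy $\|\hat u(t)\|_\infty\le q$, where $q$ is the modulus. Under Gaussian noise, each of their two shares therefore needs at least $\frac12\log T-O(1)$ bits.

Without privacy, a constant rate suffices even under (3). One server runs (2) on finely rounded measurements and sends the finely rounded input in a variable-length integer code. Assumption 1 gives (4). The expected message length is bounded because the input has a bounded second moment.

## IV. Secret Sharing of Bit Strings

A bit is shared as two individually uniform bits whose sum modulo 2 is that bit. We use the following standard result [14], [15].

**Fact 1.** *Given one Beaver triple over $\mathbb Z_2$ per AND gate, two parties can evaluate any Boolean circuit on shared inputs and obtain shared outputs. Conditional on all plaintext values, the input shares, triple shares, and opened masked values seen by either party are independent uniform bits.*

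Fact 1 also applies in feedback, because plaintext values do not depend on the randomness used for sharing.

We use two kinds of output bits. A *hidden* bit reaches the actuator as two shares and costs two bits. An *open* bit is revealed to $P_1$, which forwards it at a cost of one bit.

## V. Data Rate of Two-Party Control

### A. Lower Bound

Suppose that $H>0$. Let $\mathcal U$ be the spectral subspace of $A_p$ for $|\lambda|>1$. Let $\xi(t)$, $\nu(t)$, and $w_u(t)$ be the spectral projections of $\hat x_p(t)$, $B_p\hat u(t)$, and $w(t)$ onto $\mathcal U$. Then

$$\xi(t+1)=A_u\xi(t)+\nu(t)+w_u(t),\qquad \|A_u^{-j}\|\le K_ua^{-j}\quad(j\ge0),\tag{6}$$

for some $a>1$ and $K_u\ge1$. Moreover, $|\det A_u|=2^H$.

For integers $b\le Y$, define

$$\Delta(b,Y)=\frac1T\sum_{t<T}\sum_{i=1}^2\mathbb E\big[\min\{|o_i(t)|,Y\}-\min\{|o_i(t)|,b\}\big].$$

This is the part of the rate carried by bit positions $b+1,\dots,Y$. It is additive over adjacent ranges and is at most $R$.

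Let $\mu_b(S,Y)$ be the expected fraction of times $t<T$ at which *some* pair of strings of total length at most $b^2$ would be decoded to an input with $\|\nu(t)\|\in(S,Y]$. There are at most $4^{b^2+1}$ such pairs. Hence

$$\text{among any }8^{b^2}\text{ disjoint intervals, one has }\mu_b\le4\cdot2^{-b^2}.\tag{7}$$

The next lemma describes the response to disturbances of size about $S$ that last for $\tau$ steps. The protocol must either correct them promptly at rate $H$, or correct them later with exponentially large inputs.

**Lemma 2.** *Suppose that Assumption 2 holds. Fix $M$ and $\theta\in(0,1)$ with $1/\theta\in\mathbb N$ and $3\theta<H$. There are integers $L,b_0$ with the following property. Let $b_0\le b\le S\le b'\le\tau$ be integers with $L\mid\tau$. Put $\Lambda=S^3$, and let $Y$ be an integer with*

$$\max\{\Lambda\tau/\theta,\ a^{\Lambda\tau},\ b'+H\tau\}\le Y\le T.$$

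*Then every $\eta$-private protocol satisfying (5) obeys*

$$\Delta(b,Y)+3b^2\mu_b(S,Y)+\Lambda\Big[\Delta(b',Y)+3b'^2\mu_{b'}(a^{\theta\tau},a^{\Lambda\tau})\Big]\ge H_\theta,\tag{8}$$

*where*

$$H_\theta=\frac{(1-\theta)\,[(1-\theta)(H-3\theta)-2\eta H]}{(1+\theta)(1+2\theta)}.$$

*Proof:* See Appendix B.

Three nested pigeonhole arguments remove all but the first term of (8). Each moves one level up the hierarchy $f_j$, except the innermost, which costs only a fixed number of exponentials. Iterating the resulting bound gives the following theorem.

**Theorem 1.** *Suppose that Assumption 2 holds and $H>0$. Fix $M$, $\eta\in[0,1/2)$, and $H'\in(0,(1-2\eta)H)$. There is a constant $K$ such that, for every $T$, every $\eta$-private protocol satisfying (3) and (5) has*

$$R\ge H'\log^{***}T-K.$$

*Proof:* See Appendix C.

**Remark 1.** The proof uses privacy only for each party's sequence of message *lengths*. It allows the messages to be arbitrary causal functions of the measurements and coins. It also allows $\mathsf{Dec}$ to depend on $t$ and on the coins. The bound therefore covers single-server homomorphic schemes with a public schedule of ciphertext lengths, provided that the actuator retains nothing from earlier messages.

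### B. Controller Computation Protocol

The parties emulate the original loop and obtain an input $u'(t)$ close to $u(t)$; the emulation is specified in Appendix F. Applying $\hat u$ instead of $u'$ creates the discrepancy

$$\tilde e(t+1)=A_p\tilde e(t)+B_p\big(\hat u(t)-u'(t)\big),\qquad\tilde e(0)=0.\tag{9}$$

This vector lies in the reachable subspace. When working with it, we restrict $(A_p,B_p)$ to that subspace and fix coordinates there. The restriction does not increase $H$. Choose $F$ such that $A_F=A_p+B_pF$ is nilpotent.

Fix a small $\delta\in(0,1]$ and a large power of two $S_0$. Define $g(t)$ so that $u'(t)-g(t)$ is $u'(t)$ clipped to $[-S_0,S_0]$ and rounded toward zero to multiples of $\delta$. The actuator applies

$$\hat u(t)=\big(u'(t)-g(t)\big)+\pi(t)+\sum_{r=0}^{n_p-1}FA_F^r\,z(t-r).\tag{10}$$

We call $\pi(t)$ a *pulse* and $z(t)$ an *order*, with $z(t)=0$ for $t\le0$. The first term of (10) needs $O(1)$ bits. A pulse is described once, whereas an order is described in $n_p$ consecutive messages. Substitution shows that $e(t)=\tilde e(t)-\sum_{r<n_p}A_F^rz(t-r)$ satisfies

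$$e(t+1)=A_pe(t)-B_pg(t)+B_p\pi(t)-z(t+1).\tag{11}$$

By linearity, separate routines can control separate summands of $e$. Each routine writes into *slots*, which are message fields with public sizes and times. Slots are paid for whether or not they are used. Their bits are hidden unless stated otherwise.

*1) Queueing routine:* This routine cancels occasional large values of $g$ at a very low rate. Let $S$ be a large power of two, and put

$$J=\log S,\qquad k_j=f_2(j),\qquad S'=k_JS.$$

Round $g(s)$ toward zero to multiples of $S$. Split the result into the fewest *tokens*, each equal to $\pm S$ times a coordinate vector. These tokens are born at time $s+1$. A token $\gamma$ of age $d$ contributes $-A_p^dB_p\gamma$ to $e$, and an order can cancel that contribution exactly. In addition, one *blank* is born at every multiple of $S$.

Every token and blank enters each of $J$ first-in, first-out queues, numbered $j=0,\dots,J-1$. At each positive multiple of $k_jS$, queue $j$ removes its $8k_j$ oldest items, or all its items if there are fewer. It cancels the removed tokens that are still uncanceled and have age below $k_{j+1}S$. Simultaneous services are processed in the order of $j$. An *alarm* occurs when a token of age $S'-1$ remains uncanceled.

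Set $g(s)=0$ for $s<0$, and define

$$d_S(t)=\max\Big\{n\ge0:\ \sum_{s=t-n}^{t-1}\|g(s)\|^2\ge nS\Big\}.$$

**Lemma 3.** *Started with empty queues, this routine needs $O((\log S)^2/S)$ bits per step. Until an alarm, the uncanceled tokens contribute at most $K^{d_S(t)}\mathbf 1\{d_S(t)>0\}$ to $\|e(t)\|$. An alarm at time $t$ implies $d_S(t)\ge S'$.*

*Proof:* See Appendix D.

*2) Holding routine:* This routine tolerates sustained large inputs at a rate close to $H$. It corrects the unstable modes with pulses, so their descriptions are never repeated. It also adds a random key to each pulse and cancels the effect of that key in advance with small orders. Almost all bits of the pulse can then be open.

**Lemma 4.** *There are constants $K_0\in\mathbb N$ and $K$, depending only on the plant, such that the following routine $\mathsf{Hold}(S,P)$ exists for all integers $1\le P\le S$. When called at time $t_0$, it receives at time $t_1=t_0+K_0S$ a state of $\ell_\infty$ norm at most 1. From then on it receives inputs with $\|g(t)\|_\infty\le S$.*

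1. *Its pulses have norm at most $2^{KS}$. So does the summand of $e$ produced by the received state, the received inputs, and its own actions.*
2. *It issues one $O(1)$-bit order per step. Its other actions use $O(1)$ slots per period, located at positive multiples of $P$ plus nonnegative offsets. The offsets and sizes depend on $P$ but not on $S$. Given $S$ and $P$, these slots need $HP+O(1)$ open bits and $O(\log 2P)$ hidden bits per period.*
3. *For every fixed received state and input sequence, the open bits are independent and uniform.*

*Proof:* See Appendix E.

*3) Combination:* Define

$$S_{i+1}=S_if_2(\log S_i),\qquad P^{[0]}=1,\qquad P^{[h+1]}=S_{2P^{[h]}}.\tag{12}$$

The *period of level* $i\ge1$ is the least $P^{[h]}$ with $2P^{[h]}\ge i$. It is at most $S_i$, because $2P^{[h-1]}<i$ when $h\ge1$.

Protocol 1 defines routines $\Pi_i$. Each starts from a state of $\ell_\infty$ norm at most $\delta$ and accepts inputs with $\|g(t)\|_\infty\le S_i$. The parties run $\Pi_N$, where $N$ is the least index with $S_N\ge T$.

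> **Protocol 1. Correction of the discrepancy**
>
> At every step, $\Pi_0$ issues its state, rounded to multiples of $\delta$, as an order.
>
> With $S=S_i$, $S'=S_{i+1}$, and $J=\log S$, routine $\Pi_{i+1}$ proceeds as follows.
>
> 1. Give the tokens of $g(t)$ to the queueing routine. Give the initial state and the remainder of $g(t)$ to $\Pi_i$.
> 2. On an alarm at time $t_0$, stop the queues and $\Pi_i$, and discard their planned actions. Call $\mathsf{Hold}(S',P)$, where $P$ is the period of level $i+1$.
> 3. Let the state left at $t_0$ evolve under $g$, uncorrected, until $t_1=t_0+K_0S'$. Write it as $e^\circ+e'$, with $e^\circ$ integral and $\|e'\|_\infty\le1$. Give $e'$ and all further inputs to $\mathsf{Hold}$.
> 4. At the first multiple $t_2\ge t_1$ of $JS'$, issue the order $A_p^{t_2-t_1}e^\circ$.
> 5. At every positive multiple of $S'^2$, stop all subroutines and discard all planned actions. Issue the whole state of $\Pi_{i+1}$, rounded to multiples of $\delta$, as an order. Restart from step 1 with the remainder and empty queues.

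At most one call of $\mathsf{Hold}$ is active at any time. All levels with the same period can therefore share their holding slots. The cost $H$ is paid once for each distinct period.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and the plant matrices are public. For every $\epsilon>0$, there is a constant $K$ such that, for every $T$ and every $\eta>0$, some $\eta$-private protocol satisfies (3) and (4) with*

$$R\le H\log^{***}T+K.$$

*Some perfectly private protocol satisfies (3) and (4) with $R\le2H\log^{***}T+K$.*

*Proof:* See Appendix F.

Let $R_\eta(T)$ be the infimum of the rates of $\eta$-private protocols satisfying (3) and (4) for a fixed $\epsilon$.

**Corollary 1.** *Suppose that the assumptions of Theorem 2 hold and $H>0$. If $\eta_T>0$ and $\eta_T\to0$, then*

$$\lim_{T\to\infty}\frac{R_{\eta_T}(T)}{\log^{***}T}=H.$$

*For every fixed $\eta\in[0,1/2)$, we have $R_\eta(T)=\Theta(\log^{***}T)$. For such $\eta$, no $\eta$-private protocol of the form (3) with a finite long-run average rate keeps the plant mean-square bounded forever.*

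*Proof:* For the limit, combine Theorem 2 with Theorem 1 for arbitrarily small fixed $\eta$. The second claim follows from the same two theorems. For the last claim, apply Theorem 1 to the first $T$ steps. ∎

**Remark 2.** The controller data enter the computation as shared inputs. They are hidden as well, apart from what the public parameters $\delta$ and $S_0$ reveal. We claim no efficiency for the servers' circuits, the client's messages to the servers, or the auxiliary inputs.

### C. Comparison to Previous Works

Table I compares the rates needed to keep an unstable plant mean-square bounded under Gaussian noise.

**Table I. Bits per step sent to the actuator**

| Scheme | Lengths hide the signals | Memoryless actuator | Rate |
|---|---|---|---|
| Fixed-rate zooming [6], [7] | Yes | No | $O(1)$ |
| Variable-length coding (Section III; cf. [8], [9]) | No | Yes | $O(1)$ |
| Fixed-point shares [1], [4] | Yes | Yes | at least $\log T-O(1)$ |
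| Protocol 1 | Yes | Yes | $H\log^{***}T+O(1)$ |

Since $f_4(3)$ is a tower of 65536 twos, $\log^{***}T\le3$ for every physical horizon. The additive constants, which we have not optimized, matter more in practice. The theorems show that the logarithmic growth of a fixed-point modulus is avoidable, but that some growth is forced by privacy.

## VI. Conclusion

We studied private two-party control of an unstable linear plant under Gaussian noise, with a memoryless actuator. With vanishing statistical leakage, the optimal rate to the actuator is asymptotically the classical data rate multiplied by $\log^{***}T$. For perfect privacy, the leading constant lies between $H$ and $2H$, and its exact value remains open. It is also open whether the same order can be attained when the sensor messages and auxiliary inputs are counted.

## Appendix

In Appendices A–C, constants may depend on the plant, the noise covariances, $M$, and $\theta$. Put $\kappa=16K_u/(a-1)$.

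### A. Proof of Lemma 1

By (5) and (6), $\xi(t)$ has a bounded second moment for $t<T$, and so does $\nu(t)$ for $t<T-1$. Add deterministic vectors $d(t)\in\mathcal U$ to $w(t)$. The likelihood ratio of the shifted noise has second moment at most $\exp(K\sum_s\|d(s)\|^2)$. By the Cauchy–Schwarz inequality, at those times the shifted run satisfies

$$\mathbb E\|\xi(t)\|,\ \mathbb E\|\nu(t)\|\le K\exp\Big(K\sum_s\|d(s)\|^2\Big).\tag{13}$$

Let $S=K(1+U)\ge1$ be a sure bound on $\|\nu(t)\|$. Shift only $w(0)$, by a vector of norm $\kappa S$, and denote the shifted state by $\xi'$. With the same coins and underlying noise, (6) gives

$$\|A_u^{2-T}(\xi'-\xi)(T-1)\|\ge\kappa S-\frac{2K_uS}{a-1}\ge\frac{\kappa S}2.$$

Thus $\|(\xi'-\xi)(T-1)\|\ge ca^T$ surely. By (13), $ca^T\le Ke^{KS^2}$, which proves the claim. ∎

### B. Proof of Lemma 2

We take $b_0$ large enough for each estimate below. We may assume $H_\theta>0$.

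*Disturbances.* Identify $\mathcal U$ with a Euclidean space, and let $\mathcal B$ be its ball of radius $1/16$. By averaging, some translate of $A_u^L\mathcal B$ contains at least $2^{LH}\operatorname{vol}\mathcal B$ integer points. Call the set of these points $\mathcal D$. Choose a multiple $L$ of $1/\theta$ so large that $|\mathcal D|\ge2^{L(H-\theta)}$ and $\|A_u^{-L}\|\le1/2$. Then

$$\sum_{j\ge1}\|A_u^{-jL}(d_j-d_j')\|\le\tfrac14\qquad\text{for all }d_j,d_j'\in\mathcal D.\tag{14}$$

Fix $0\le t_0<T-\Lambda\tau$. For $0\le j<\tau/L$, add $\kappa Sd_j$ to $w(t_0+jL)$, where the $d_j$ are independent and uniform on $\mathcal D$. There are at least $2^{(H-\theta)\tau}$ possible sequences $(d_j)$.

Consider the window $[t_0,t_0+\Lambda\tau)$. Call a run *bounded* if $\|\xi(t_0+\Lambda\tau)\|$ and all $\|\nu(t)\|$ in the window are at most $a^{\Lambda\tau/2}$. By (13), a shifted run fails to be bounded with probability at most

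$$(\Lambda\tau+1)Ke^{KS^2\tau}a^{-S^3\tau/2}\le\theta/2.$$

*Records.* Call the first $(1+\theta)\tau$ times of the window *early* and the others *late*. Mark an early time if $\|\nu(t)\|>S$, and a late time if $\|\nu(t)\|>a^{\theta\tau}$. The *record* of a run consists of its marked times and the message pairs sent at those times.

Fix the coins and the underlying noise. We claim that bounded runs with different sequences $(d_j)$ have different records. Suppose that two such runs have the same record. Let $j$ be the first index with $d_j\ne d_j'$, and put $s=t_0+jL+1\le t_0+\tau$. By causality,

$$(\xi-\xi')(s)=\kappa S(d_j-d_j'),$$

which has norm at least $\kappa S$.

Expand $A_u^{s-t}(\xi-\xi')(t)$ at $t=t_0+\Lambda\tau$ by (6). The later shifts contribute at most $\kappa S/4$ by (14). The inputs agree at marked times. At unmarked times, their differences contribute at most

$$\sum_{r\ge s}2SK_ua^{s-1-r}+\sum_{r\ge t_0+(1+\theta)\tau}2a^{\theta\tau}K_ua^{s-1-r}\le\frac{4K_uS}{a-1}=\frac{\kappa S}4.$$

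The expanded vector therefore has norm at least $\kappa S/2$. Boundedness makes its norm at most $2K_ua^{\tau-\Lambda\tau/2}<\kappa S/2$. This contradiction proves the claim.

*Counting.* Assign a marked time with total message length $\ell$ the cost $(1+\theta)\ell+\beta$, plus $\log\Lambda$ if it is late. Here $\beta$ is a large constant. The cost of a record is the sum over its marked times. There are $(\ell+1)2^\ell$ pairs of total length $\ell$, so

$$\sum_{\text{records}}2^{-\text{cost}}\le\exp\Big(3\tau\,2^{-\beta}\sum_{\ell\ge0}(\ell+1)2^{-\theta\ell}\Big)\le2^{\theta\tau}.$$

Hence at most $2^{(H-2\theta)\tau}$ records have cost at most $(H-3\theta)\tau$. By the claim, a shifted run is bounded and has cost above $(H-3\theta)\tau$ with probability at least $1-\theta/2-2^{-\theta\tau}\ge1-\theta$.

*Privacy.* Put $b_t=b$ at early times and $b_t=b'$ at late times. A marked time with $\ell\le b_t^2$ costs at most $3b_t^2$. Any other marked time costs at most

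$$(1+2\theta)(\ell-2b_t)\le(1+2\theta)\sum_i\max\{|o_i(t)|-b_t,0\}.$$

Let $Z_0$ be the sum of $3b_t^2$ over the early times counted by $\mu_b(S,Y)$ and the late times counted by $\mu_{b'}(a^{\theta\tau},a^{\Lambda\tau})$. It does not depend on the noise. For $i=1,2$, let

$$Z_i=\min\Big\{H\tau,\ (1+2\theta)\sum_t\big(\min\{|o_i(t)|,Y\}-\min\{|o_i(t)|,b_t\}\big)\Big\},$$

where $t$ runs over the window. Since $Y-b_t\ge H\tau$, every bounded run satisfies $Z_0+Z_1+Z_2\ge\min\{\text{cost},H\tau\}$.

The variable $Z_i$ is a function of the view of $P_i$ and lies in $[0,H\tau]$. Removing the shifts therefore changes its expectation by at most $\eta H\tau$. Under the original noise,

$$\mathbb E[Z_0+Z_1+Z_2]\ge\tau\big[(1-\theta)(H-3\theta)-2\eta H\big].$$

Sum this inequality over all $t_0$, of which there are at least $(1-\theta)T$. Each time is early in at most $(1+\theta)\tau$ windows and late in at most $\Lambda\tau$ windows. Dividing by $(1+\theta)(1+2\theta)\tau T$ gives (8). ∎

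### C. Proof of Theorem 1

Choose $\theta$ so small that $(H_\theta-2\theta)/(1+\theta)\ge H'$, and enlarge $b_0$ as needed. Define

$$G_1(x)=f_1^{(4)}(x),\qquad G_2(x)=G_1^{(x^4)}(x),\qquad G_3(x)=G_2^{(8^{x^2})}(x).$$

We first prove that

$$\Delta(b,G_3(b))\ge H'\qquad\text{whenever }b\ge b_0\text{ and }G_3(b)\le T.\tag{15}$$

Choose the parameters of Lemma 2 in three steps.

1. Apply (7) to the intervals between consecutive iterates $G_2^{(j)}(b)$. This gives $S\ge b$ with $G_2(S)\le G_3(b)$ and $3b^2\mu_b(S,G_2(S))\le\theta$.

2. The iterates $G_1^{(j)}(S)$ divide $(S,G_2(S)]$ into $S^4$ intervals. By additivity, one of them, $(b',Y]$ with $Y=G_1(b')$, satisfies
$$\Lambda\,\Delta(b',Y)\le\Delta(b,G_3(b))/S\le\theta\,\Delta(b,G_3(b)).$$

3. For $\tau=Lb'\Lambda^{2j}$ with $0\le j<8^{b'^2}$, the intervals $(a^{\theta\tau},a^{\Lambda\tau}]$ are disjoint. By (7) and $\Lambda\le b'^3$, one of them satisfies
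$$3\Lambda b'^2\mu_{b'}(a^{\theta\tau},a^{\Lambda\tau})\le\theta.$$

In the last step, $\Lambda\tau\le2^{2^{Kb'^2}}$, so $Y=G_1(b')$ meets the hypothesis of Lemma 2. Inequality (8) now gives $(1+\theta)\Delta(b,G_3(b))+2\theta\ge H_\theta$, which proves (15).

It remains to count the iterates of $G_3$. For large $x$, we have $G_2(x)\le f_2(4x^4+x)\le f_2^{(2)}(x)$. With $\varphi(x)=2\cdot8^{x^2}+x+1$, this yields $G_3(x)\le f_3(\varphi(x)-1)$. Since $\varphi\le f_2$ at large arguments,

$$\varphi(G_3(x))\le f_2\big(f_3(\varphi(x)-1)\big)=f_3(\varphi(x)).$$

Therefore

$$G_3^{(r)}(b_0)\le f_3^{(r)}(\varphi(b_0))\le f_4(r+\varphi(b_0)).$$

Thus (15) applies to at least $\log^{***}T-\varphi(b_0)-1$ disjoint ranges of bit positions. Adding these inequalities proves the theorem. ∎

### D. Proof of Lemma 3

In one service of queue $j$, the removed items of age below $k_{j+1}S$ are consecutive in birth order. Because of the blanks, successive birth times differ by at most $S$. The first age takes $\log(k_{j+1}S)=k_j+\log S$ bits. Each item takes $O(\log S)$ bits for its gap, coordinate, sign, and a flag saying whether to cancel it. The queue thus uses $O(k_j\log S)$ bits every $k_jS$ steps. Summing over the $J$ queues gives the rate.

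The input $g(s)$ creates at most $\|g(s)\|^2/S^2$ tokens. We show that a token of age $d<S'$ that is uncanceled at the end of time $t$ satisfies $d<d_S(t)$.

If $d<S$, its own input has squared norm at least $S^2\ge(d+1)S$, which suffices.

Otherwise, choose $j$ with $k_jS\le d<k_{j+1}S$. The token is still in queue $j$, since its removal would have canceled it. Let $t-n+1,\dots,t$ be the maximal run of times, ending at $t$, at whose ends this queue is nonempty. Then $n>d\ge k_jS$. The run contains at least $n/(2k_jS)$ services, and each removes $8k_j$ items born during the run. So at least $4n/S$ items were born, of which at most $2n/S$ were blanks. Hence $\sum_{s=t-n}^{t-1}\|g(s)\|^2\ge nS$, and $d<n\le d_S(t)$.

Taking $d=S'-1$ proves the alarm claim. Before an alarm, all uncanceled tokens come from the last $d_S(t)$ inputs. By maximality of $d_S(t)$, there are fewer than $(d_S(t)+1)/S$ of them. Each contributes at most $SK^{d_S(t)}$, and there are none if $d_S(t)=0$. ∎

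### E. Proof of Lemma 4

Decompose the unstable subspace into spectral subspaces $\mathcal U_j$ with distinct eigenvalue moduli $2^{\alpha_j}>1$. Then $\sum_j\alpha_j\dim\mathcal U_j\le H$. Let $(A_j,B_j)$ be the controllable pair induced on $\mathcal U_j$, and let $(A_u,B_u)$ be the pair induced on their sum. For every integer $s$,

$$\|A_j^s\|\le K(1+|s|)^{n_p}2^{\alpha_js}.\tag{16}$$

Choose a basis of $\mathcal U_j$ among the columns of $A_j^{-r-1}B_j$ for $0\le r<n_p$. If there is no unstable subspace, only the last part of the proof is needed.

*Unstable modes.* Put $\alpha=\max_j\alpha_j$. For a large constant $\Gamma$, define scales and delays by

$$\sigma_j=S\,2^{\Gamma P(\alpha-\alpha_j)^2},\qquad\tau_j=\lceil2\Gamma P(\alpha-\alpha_j)\rceil.$$

Expanding the squares gives

$$\sigma_j2^{(\alpha_j-\alpha_k)\tau_j}\le2^\alpha\sigma_k\,2^{-\Gamma P(\alpha_j-\alpha_k)^2}.\tag{17}$$

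We first construct unmasked pulses $\pi'$. Consider the unstable part of the state produced by the received state, the inputs, and $\pi'$. Let $\zeta(t)$ be this part plus

$$\sum_{s\ge t}A_u^{t-1-s}B_u\pi'(s),$$

where the sum covers the pulses already planned. Between planning times, $\zeta(t+1)=A_u\zeta(t)-B_ug(t)$. Write $\zeta_j$ for the component in $\mathcal U_j$.

At each multiple $t\ge t_1$ of $P$, do the following simultaneously for all $j$. Expand $-A_j^{\tau_j}\zeta_j(t)$ in the chosen basis. Round each coefficient to an integer multiple $\chi h_j$ of $h_j=\sigma_j2^{\alpha_j\tau_j}$. If the basis vector is column $l$ of $A_j^{-r-1}B_j$, plan a pulse of amplitude $\chi h_j$ on input $l$ at time $t+\tau_j+r$.

By (16), these pulses alone reduce $\|\zeta_j\|$ to at most $(2\Gamma P)^{K_1}\sigma_j$, whatever its previous value. Here $K_1$ depends only on the plant. We prove by induction that, after all pulses have been planned,

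$$\|\zeta_j\|\le\big((2\Gamma P)^{K_1}+n_p\big)\sigma_j.$$

The received state also obeys this bound. Since $S\le\sigma_j$, at the next planning time we have

$$\|\zeta_j\|\le(2\Gamma P)^K2^{\alpha_jP}\sigma_j,\qquad|\chi|\le(2\Gamma P)^K2^{\alpha_jP},\tag{18}$$

with $K$ independent of $\Gamma$. By (16) and (17), the pulses for $\mathcal U_j$ change $\zeta_k$, for $k\ne j$, by at most

$$(2\Gamma P)^K\,2^{\alpha P-\Gamma P(\alpha_j-\alpha_k)^2}\sigma_k.$$

Fix $\Gamma$ so large that this is at most $\sigma_k$ for all $P\ge1$. The induction is complete. Since $P\le S$, both $\zeta$ and $\pi'$ are bounded by $2^{KS}$. The actual unstable part obeys the same bound because $\sum_{r\ge1}\|A_u^{-r}\|<\infty$.

*Masking.* Let $Q_j=2^{\lceil\alpha_jP\rceil}$. Replace each amplitude $\chi h_j$ by $(\chi+\psi)h_j$, where the key $\psi$ is fresh and uniform on $\{0,\dots,Q_j-1\}$. Send the residue of $\chi+\psi$ modulo $Q_j$ as open bits. Send the quotient as hidden bits; by (18), it needs $O(\log2P)$ of them. The integers $\chi$ are computed without the keys, so the open bits are independent and uniform.

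The added key pulses have norm at most $2^{KS}$, where $K$ does not depend on $K_0$. Draw each key $K_0S$ steps before its pulse. This is possible because the pulse times are known at $t_0$ and are at least $t_1$.

Treat the unstable effect of the key pulses as a separate summand. Form $\zeta^{\mathrm{key}}$ from it as above, by adding the discounted key pulses that have been drawn but not yet applied. For large $K_0$, the newly drawn keys change $\zeta^{\mathrm{key}}$ by at most 1 per step. At every step, issue $\zeta^{\mathrm{key}}$, rounded to a fixed lattice in the unstable subspace, as an order on this summand. This takes $O(1)$ bits and keeps $\zeta^{\mathrm{key}}$ bounded. The summand itself is therefore at most $2^{KS}$.

*Remaining modes.* On the spectral subspace for $|\lambda|\le1$, the inputs and all pulses form a disturbance of norm at most $2^{K_2S}$ per step, for a constant $K_2$. At each multiple of $P$, issue this part of the state as an order, rounded to $2^{K_2S}$ times a fixed lattice in that subspace. Powers of $A_p$ grow at most polynomially there. The order therefore needs $O(\log2P)$ bits, and the state stays below $2^{KS}$. These orders do not affect the unstable part of $e$. ∎

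### F. Proof of Theorem 2

In the norm and probability estimates below, $K$ and $c$ are independent of $\delta$ and $S_0$, once $\delta$ is small and $S_0$ is large. The constants in bit counts may depend on both. No constant depends on $\eta$.

*Sure bounds.* We show by induction that, for all admissible inputs, the state and pulses of $\Pi_{i+1}$ are bounded by

$$X_{i+1}=2^{KS_{i+1}\log S_i}.$$

For large $S_0$, the bound for $\Pi_i$ is at most $2^{S_{i+1}}$. The uncanceled tokens have ages below $S_{i+1}$ and contribute at most $2^{KS_{i+1}}$. Hence $\|e^\circ\|\le2^{KS_{i+1}}$. This vector grows for at most $S_{i+1}\log S_i$ further steps, and Lemma 4 bounds the other summand. The induction follows, with $K$ independent of $i$.

By (10) and (11), $\tilde e$ and $\hat u$ are then bounded by $2^{KS_N\log S_N}$ whenever $\|u'\|_\infty\le S_N$.

*Emulation.* Let $\operatorname{sat}$ denote clipping to $[-S_N,S_N]$, and let $Q$ be a power of two. The sensor clips $\hat y(t)$ to a fixed range that exceeds $S_N$ plus the sure bound on $\|C_p\tilde e\|_\infty$. It rounds the result to multiples of $\delta/Q$ and shares this value $\bar y(t)$. The parties compute

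$$y'(t)=\delta\Big\lfloor\delta^{-1}\operatorname{sat}\big(\bar y(t)-C_p\tilde e(t)\big)+\omega(t)\Big\rfloor,\tag{19}$$

where the entries of $\omega(t)$ are secret, independent, and uniform on $\{0,1/Q,\dots,1-1/Q\}$. They feed $y'$ to a copy of (2) and apply $\operatorname{sat}$ to its output to obtain $u'$.

By (9), $\hat x_p-\tilde e$ obeys (1) with input $u'$ and output $\hat y-C_p\tilde e$. Until clipping occurs, this is the original loop with an additional measurement error of at most $2\delta$ per entry. Define the event

$$\Omega=\{\|u(t)\|,\|y(t)\|\le S_N-1\text{ for all }t<T\}.$$

Assumption 1 and induction on $t$ show that, for small $\delta$, no clipping occurs on $\Omega$, and

$$\|\hat x_p(t)-\tilde e(t)-x_p(t)\|+\|u'(t)-u(t)\|\le K\delta\le1.\tag{20}$$

*Accuracy.* On $\Omega$, we have $\|g(t)\|\le\|u(t)\|+1$. The input to every $\Pi_i$ is dominated entrywise in magnitude by $g$. Lemma 3 therefore applies at every level with $d_{S_i}$ computed from $g$.

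Any $n$ values of $u$ form a Gaussian vector with bounded mean entries and covariance at most $KI$, because the original loop is a stable filter of white noise. For a small $c$, it follows that

$$\mathbb E\exp\Big(c\sum_s(\|u(s)\|+1)^2\Big)\le2^n,$$

where $s$ runs over those $n$ times. Markov's inequality and a union bound over window lengths give, for large $S_0$,

$$\Pr\big[\Omega\cap\{d_{S_i}(t)\ge n\}\big]\le e^{-cS_in}\qquad(n\ge1).\tag{21}$$

Let $E_i(t)$ be the event that $d_{S_i}(s)\ge S_{i+1}$ for some $s\in(t-S_{i+1}^2,t]$. Routine $\Pi_{i+1}$ can be past an alarm at time $t$ only on $E_i(t)$. Induction over the levels gives

$$\|e(t)\|+\|\pi(t)\|\le K\delta+\sum_{i<N}\Big(K^{d_{S_i}(t)}\mathbf 1\{d_{S_i}(t)>0\}+2X_{i+1}\mathbf 1_{E_i(t)}\Big).$$

By (21), the $L^2$ norm of the $i$th term, restricted to $\Omega$, is at most

$$\sum_{n\ge1}K^ne^{-cS_in/2}+2X_{i+1}S_{i+1}e^{-cS_iS_{i+1}/2}\le e^{-c'S_i}$$

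for some $c'>0$.

On $\Omega$, we also have $\|g(t)\|\le K\delta$ unless $\|u(t)\|>S_0-1$. Equation (11) bounds $z$ in terms of $e$, $g$, and $\pi$. By (10) and (20), both errors in (4) therefore have $L^2$ norm at most $K\delta+Ke^{-cS_0}$ on $\Omega$.

Since $T\le S_N$, the complement of $\Omega$ has probability at most $KS_Ne^{-cS_N^2}$. The sure bound on $\hat u$ shows that both errors have $L^4$ norm at most $2^{KS_N\log S_N}$. By Hölder's inequality, the complement contributes at most $e^{-cS_0}$ in $L^2$. Taking $\delta$ small and $S_0$ large proves (4).

*Messages.* The hidden field at time $t$ is a self-delimiting list of the terms of (10), padded to the total size of the scheduled slots. Each term is labeled with its type and, where needed, its level, queue or basis index, and delay $r$. The labels fit within the stated slot sizes. In particular, a level with period $P$ has index at most $2P$ and costs $O(\log2P)$ bits.

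The open field contains the open words of the listed pulses, padded with fresh random bits to its scheduled size. Party $P_2$ sends its share of the hidden field. Party $P_1$ sends its share followed by the open field. The actuator can then evaluate (10) without memory or a clock.

*Rate.* No slot of period $P$ is scheduled before time $P$, so each occurs at most $T/P$ times. The first term of (10) and the orders issued at every step cost $O(1)$ bits per step. The queues, step 4, and step 5 of level $i+1$ cost

$$O\Big(\frac{(\log S_i)^2}{S_i}+\frac1{\log S_i}+\frac{\log S_i}{S_{i+1}}\Big)$$

bits per step. These costs are summable because $S_{i+1}\ge2^{S_i}$. Each holding period $P^{[h]}$ in use costs

$$H+O\big(\log(2P^{[h]})/P^{[h]}\big)$$

bits per step, and these error terms are summable as well.

By (12), $S_{i+2}\ge f_2(\log S_{i+1})\ge f_2(S_i)$, so $S_{2r}\ge f_3(r)$. Thus $P^{[h+1]}\ge f_3(P^{[h]})$, and $P^{[h]}\ge f_4(h)$. Since $N\le T$, at most $\log^{***}T+1$ periods are used. Therefore $R\le H\log^{***}T+K$.

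*Privacy.* Each field is a function of finitely many bits, namely the sensor words, the controller data, and secret random bits shared by the client. It is therefore computed by a Boolean circuit. By Fact 1, either view can be generated from the open bits and independent randomness.

Fix a noise sequence. Consider an idealized run in which (19) uses $\hat y$ instead of $\bar y$. In this run, $\hat x_p-\tilde e$, $y'$, $u'$, and $g$ do not depend on the keys. Neither do the alarm times or the times at which open slots are used.

Condition on $\omega$ and on the keys of all earlier calls of $\mathsf{Hold}$. The state and inputs received by the current call are then fixed. By Lemma 4, its open bits are independent and uniform. By induction over the calls, the entire sequence of open fields is uniform, for every noise sequence.

Couple the real and idealized runs by using the same coins. As long as they agree, the arguments of the floor in (19) differ by at most $1/Q$ per entry. The floors then differ for at most one of the $Q$ values of that entry of $\omega(t)$. The two runs hence produce different fields with probability at most $pT/Q$. Choosing $Q\ge2pT/\eta$ proves $\eta$-privacy, and $Q$ does not affect the rate.

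Finally, send the open fields as hidden bits. Fact 1 then gives perfect privacy, and the rate at most doubles. ∎

## References

[1] K. Teranishi and T. Tanaka, "Client-aided secure two-party computation of dynamic controllers," arXiv:2503.02176, 2025.

[2] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *IEEE Conf. Decision and Control*, 2015.

[3] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, no. 2, 2023.

[4] K. Teranishi, "Secure two-party matrix multiplication from lattices and its application to encrypted control," arXiv:2603.22857, 2026.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

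[6] S. Yüksel, "Stochastic stabilization of noisy linear systems with fixed-rate limited feedback," *IEEE Trans. Autom. Control*, vol. 55, no. 12, 2010.

[7] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[8] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, vol. 56, no. 8, 2011.

[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[10] B. Chor and E. Kushilevitz, "Secret sharing over infinite domains," *J. Cryptology*, vol. 6, 1993.

[11] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[12] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

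[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, no. 7, 1996.

[14] O. Goldreich, S. Micali, and A. Wigderson, "How to play any mental game," in *ACM Symp. Theory of Computing*, 1987.

[15] D. Beaver, "Efficient multiparty protocols using circuit randomization," in *Advances in Cryptology – CRYPTO '91*, 1992.
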